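# Semi-Random Matrix Completion without Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorized objectives for matrix completion have no bad local minima when entries are sampled uniformly. Cheng and Ge (2018) showed that this property can fail when an adversary reveals additional correct entries. Their remedy needs preprocessing and a sample size that grows polynomially with the target accuracy. We construct an explicit smooth objective that needs neither. Let $M$ be a $\mu$-incoherent $n\times n$ matrix of rank $r$, sampled at rate $p\gtrsim\mu r\log^2 n/n$. After seeing the sample, an adversary may reveal any other entries, and may delete or corrupt on the order of $np/(\mu r)$ entries in each row and column. With factors of width $O(\mu r\log n)$, every second-order stationary point of our objective recovers $M$ to an arbitrary prescribed accuracy. Neither the sampling rate nor the width depends on this accuracy or on the condition number of $M$. The proof rests on a deterministic theorem that converts a null-space condition into a landscape guarantee. For matrix sensing, the same theorem gives a benign landscape at width $O(r)$ for every fixed restricted isometry constant $\delta_{2r}<1/\sqrt2$.

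## 1 Introduction

Low-rank matrices are usually fitted by local search on a factorization $X=UV^\top$ (Burer and Monteiro, 2003). The resulting problems are non-convex, yet in several statistical models all of their local minima are good. Matrix completion from uniformly random entries is a leading example (Ge et al., 2016, 2017; Chen and Li, 2019).

Observed entries are rarely uniform. The semi-random model accounts for this by allowing an adversary to add correct entries to a uniform sample. Nuclear norm minimization is unaffected, because the additions only shrink its feasible set. For the standard factorized objective, however, they can create bad local minima (Cheng and Ge, 2018).

Two remedies are known. Cheng and Ge first compute weights that make the observation pattern spectrally close to the complete bipartite graph. Local minima of the weighted objective then have relative error $\zeta$, provided that the sample size is polynomial in $1/\zeta$, the rank and the condition number. They leave open the removal of this error floor. Kelner et al. (2024) reach high accuracy with a specialized algorithm that recomputes weights as it runs, at a sampling rate polynomial in the rank. Their result does not concern the landscape of a fixed objective. This leaves the following question:

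> *Is there a factorized objective whose local minima all recover the matrix from semi-random observations, to arbitrary accuracy and at nearly the sample size of convex relaxation?*

We show that there is. We replace least squares by an auxiliary function in which each row, column and observation has a learned scale. The scales limit the influence of densely observed regions. We also tie the row and column scales to half of the columns of the factors. This keeps the curvature of the loss small along the directions needed to leave a bad point.

**Contributions.**

1. We prove that a null-space condition and a curvature bound together imply that all second-order stationary points of the auxiliary function are accurate (Theorem 4). No isometry property is assumed.
2. We answer the question above at sampling rate $O(\mu r\log^2n/n)$ and width $O(\mu r\log n)$ (Theorem 7). The rate is optimal up to one logarithm.
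3. The same theorem tolerates an order-optimal number of adaptively chosen deletions and corruptions per row and column. To our knowledge, this was not known at a rate linear in $r$ under standard incoherence, even for convex methods.
4. For matrix sensing, we reach the sharp convex threshold $\delta_{2r}<1/\sqrt2$ (Theorem 8).

**Table 1.** Guarantees for matrix completion, up to constants. Here $\kappa$ is the condition number, $\zeta$ is the relative error, and $\widetilde O$ hides logarithms. The earlier landscape results use width $r$.

| Result | Type | Added entries | Corruptions | Required $np$ |
|---|---|---|---|---|
| Chen (2015) | convex | yes | no | $\mu r\log^2n$ |
| Yan et al. (2026) | convex | yes | no | $\mu r\log n$ |
| Cherapanamjeri et al. (2017) | algorithm | no | oblivious | $\widetilde O(\mu^2r^2)$ |
| Kelner et al. (2024) | algorithm | yes | no | $\widetilde O(\mathrm{poly}(\mu,r))$ |
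| Ge et al. (2017) | landscape | no | no | $\mu^4r^6\kappa^6\log n$ |
| Chen and Li (2019), $M\succeq0$ | landscape | no | no | $\mu r\kappa\log n+\mu^2r^2\kappa^2$ |
| Cheng and Ge (2018) | landscape after preprocessing | yes | no | $\mathrm{poly}(\mu,r,\kappa,\log n,1/\zeta)$ |
| **Theorem 7** | landscape | yes | adaptive | $\mu r\log^2n$ |

### 1.1 Related Works

**Matrix Completion.** The convex theory goes back to Candès and Recht (2009) and Candès and Tao (2010). Under uniform sampling, Cai et al. (2026) obtain near-optimal rates for non-convex algorithms with a dedicated initialization. Earlier guarantees with corruptions either assume joint incoherence (Chen et al., 2013) or need a rate at least quadratic in $r$ (Yi et al., 2016; Cherapanamjeri et al., 2017).

**Overparameterized Landscapes.** Additional columns can remove bad local minima under strong convexity or restricted isometry (R. Zhang, 2022; McRae and Zhang, 2026). McRae (2026) weakens the upper isometry requirement. Our Lemma 3 averages the second-order condition over many columns, as Mei et al. (2017) do for semidefinite programs with diagonal constraints.

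**Auxiliary Objectives.** Guiding local search by a modified objective is known as non-oblivious search (Khanna et al., 1998). Learned scales come from robust statistics (Huber, 1981), and Poon and Peyré (2021) use them to obtain smooth reformulations. Limiting the total weight of each row and column is an idea of Kelner et al. (2024). The new element here is the coupling of the scales to one block of the factors.

**Uniform Sampling Bounds.** Our sampling lemma is related to the max-norm bounds of Foygel and Srebro (2011) and the multiscale argument of Haviv and Regev (2016). Its covering step combines hyperplane hashing (Charikar, 2002) with mistake-bound compression (T. Zhang, 2002).

## 2 Preliminaries

### 2.1 Semi-Random Matrix Completion

Throughout, $n\ge2$, and $M=P\Sigma Q^\top\in\mathbb R^{n\times n}$ is a compact singular value decomposition of rank $r\ge1$. The matrix is *$\mu$-incoherent* if all rows $P_i$ and $Q_j$ have norm at most $\theta:=\sqrt{\mu r/n}$. Necessarily $\mu\ge1$.

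**Definition 1.** In the *semi-random model with rate $p$ and budget $b$*, each position belongs to $\Omega_0$ independently with probability $p$. An adversary who knows $M$ and $\Omega_0$ then chooses:

- a set $\Xi$ with at most $b$ positions in each row and column;
- a set $\Omega\supseteq\Omega_0\setminus\Xi$;
- a vector $y\in\mathbb R^\Omega$ with $y_e=M_e$ for all $e\in\Omega\setminus\Xi$.

The learner sees only $\Omega$ and $y$.

The case $b=0$ contains the model of Cheng and Ge (2018).

### 2.2 Notations and Concepts

**Norms.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Also, $a\vee b=\max(a,b)$ and $a_+=a\vee0$.

**Projections.** For $E\in\mathbb R^{n\times n}$, let $E_\perp=(I-PP^\top)E(I-QQ^\top)$ and $E_T=E-E_\perp$.

**Factors.** We stack the factors and divide their columns into two blocks of width $k$:
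$$W=\begin{pmatrix}U\\V\end{pmatrix}=(W_1\ \ W_2)\in\mathbb R^{2n\times2k},\qquad W_\star=\begin{pmatrix}P\\Q\end{pmatrix}\Sigma^{1/2}.$$

**Stationarity.** A *second-order stationary point* has zero gradient and positive semidefinite Hessian. Every local minimum of a $C^2$ function is such a point.

## 3 Derivation of the Auxiliary Function

In this section, $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ is any linear map, $y\in\mathbb R^m$ is the data, and $R_\star=y-\mathcal AM$.

### 3.1 Losses with Learned Scales

We measure a residual $R\in\mathbb R^m$ using positive scales $t=(t_g)_{g\in\mathcal G}$, where $\mathcal G$ is finite.

**Assumption 1.** The function $L:\mathbb R^m\times(0,\infty)^{\mathcal G}\to[0,\infty)$ is $C^2$, jointly convex, and nonincreasing in each $t_g$.

Optimizing the scales gives the convex loss
$$\ell(R)=\inf_{t>0}\Big\{L(R,t)+\sum_gt_g\Big\}.$$
We require a robust null-space condition for this loss.

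**Assumption 2.** There are $\gamma\in(0,1]$ and $\beta>0$ such that, for all $E$,
$$\ell(R_\star-\mathcal AE)-\ell(R_\star)\ge(1+\gamma)\|P^\top EQ\|_*-(1-\gamma)\|E_\perp\|_*+\beta\|E\|_F .$$

This condition yields quadratic growth of
$$\operatorname{gap}(W):=\ell\big(y-\mathcal A(UV^\top)\big)+\tfrac12\|W\|_F^2-\ell(R_\star)-\|M\|_* .$$

**Lemma 2 (Proof in Appendix B.1).** Under Assumption 2, for every $W$ with at least $r$ columns there is a matrix $O$ with $OO^\top=I_r$ and
$$\operatorname{gap}(W)\ge\tfrac\gamma2\|W-W_\star O\|_F^2+\beta\|UV^\top-M\|_F .$$

**Remark.** Applied to a balanced factorization of an arbitrary $X$, Lemma 2 shows that $M$ is the unique minimizer of $\|X\|_*+\ell(y-\mathcal AX)$. It does not yet exclude bad local minima at small width.

### 3.2 The Auxiliary Function and Its Stationary Points

To leave a bad point, one would like to add a new vector $x$ to a column $w$ of $W$. This changes the residual by a term bilinear in $x$ and $w$, which the curvature of $L$ resists. That curvature decreases as the scales grow, so we keep the scales above a small multiple of the squared size of the columns.

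Doing this for every column would cause a smoothing error proportional to $M$. We therefore do it only for $W_2$, and give $W_2$ slightly more weight decay so that the signal moves into $W_1$.

Fix orthogonal projections $\Pi_g$ on $\mathbb R^{2n}$, possibly zero, with $\sum_g\Pi_g\preceq I$. For $\epsilon,\eta>0$ and $s\in\mathbb R^{\mathcal G}$, define
$$
\begin{aligned}
F(W,s)&=L\big(y-\mathcal A(UV^\top),\,t\big)+\sum_gt_g+\tfrac12\|W\|_F^2+\epsilon\|W_2\|_F^2,\\
t_g&=\eta+s_g^2+\epsilon\|\Pi_gW_2\|_F^2 .
\end{aligned}\tag{1}
$$
The function $F$ is unconstrained, $C^2$ and coercive. Let $\mathcal H[\dot R,\dot t]$ denote the Hessian quadratic form of $L$ at $(R,t)$.

**Assumption 3.** There are $q,\Gamma>0$ such that the following hold at every $(R,t)$ with $\partial L/\partial t_g\ge-1$ for all $g$.

(i) For every $\dot t$, we have $\mathcal H[0,\dot t]\le q\sum_g\dot t_g^2/t_g$.

(ii) Let $Y$ have columns $(u_l;v_l)\in\mathbb R^{2n}$ and satisfy $\|\Pi_gY\|_F^2\le t_g$ for all $g$. Then, for every $x=(x';x'')\in\mathbb R^{2n}$,
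$$\sum_l\mathcal H\big[\mathcal A(x'v_l^\top+u_lx''^\top),0\big]\le\Gamma\|x\|^2 .$$

**Lemma 3 (Proof in Appendix B.2).** Suppose that Assumptions 1 and 3 hold and $k\ge\max\{q,\Gamma/\epsilon^2\}$. At every second-order stationary point of $F$ there is a symmetric matrix $S$ such that:

(i) $SW_1=0$ and $S\succeq-14\epsilon I$;

(ii) $\|W_2\|_F^2\le4k\|W_1z\|^2$ for every unit vector $z\in\mathbb R^k$;

(iii) $\operatorname{gap}(W)\le\eta|\mathcal G|-\frac12\langle W_\star,SW_\star\rangle$.

The two lemmas bound the gap from opposite sides by the same squared distance.

**Theorem 4.** Suppose that Assumptions 1–3 hold, $\epsilon\le\gamma/224$ and $k\ge\max\{2r,q,\Gamma/\epsilon^2\}$. For every $\eta>0$, every second-order stationary point of $F$ satisfies
$$\|UV^\top-M\|_F\le\eta|\mathcal G|/\beta .$$

*Proof.* Take $O=(O_1\ O_2)$ from Lemma 2 and let $\Delta=\|W-W_\star O\|_F$. The kernel of $O_1$ has dimension at least $k-r\ge k/2$. The sum of $\|W_1z\|^2$ over an orthonormal basis of this kernel is at most $\Delta^2$. Hence some unit $z$ has $k\|W_1z\|^2\le2\Delta^2$, and Lemma 3(ii) gives $\|W_2\|_F^2\le8\Delta^2$.

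Put
$$Y=W_\star-W_1O_1^\top=(W_\star O-W)O^\top+W_2O_2^\top .$$
Then $\|Y\|_F\le(1+\sqrt8)\Delta\le4\Delta$. By Lemma 3(i),
$$\langle W_\star,SW_\star\rangle=\langle Y,SY\rangle\ge-224\epsilon\Delta^2 .$$
Lemmas 2 and 3(iii) now give
$$\tfrac\gamma2\Delta^2+\beta\|UV^\top-M\|_F\le\eta|\mathcal G|+112\epsilon\Delta^2 .$$
Since $112\epsilon\le\gamma/2$, the claim follows. ∎

## 4 Applications

### 4.1 Semi-Random Matrix Completion

Let $\mathcal AX=(X_e)_{e\in\Omega}$. We identify the rows and columns of $M$ with the $2n$ rows of $W$ and call them *vertices*. The letter $i$ denotes a row, $j$ a column, and $v$ either kind of vertex.

There is one scale $t_v$ per vertex, with $\Pi_v$ the projection onto coordinate $v$. There is also one scale $t_e$ per observation, with $\Pi_e=0$. Define
$$L(R,t)=\frac{\rho}{q-1}\sum_{e\in\Omega}\frac{R_e^{\,q}}{d_e^{\,q-1}},\qquad d_e=\frac{t_i+t_j}{\rho}+\frac{t_e}{\lambda}\quad\text{for }e=(i,j).\tag{2}$$
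For an absolute constant $C'\ge1$ fixed in Appendix C.3, the parameters are
$$q=2\lceil\log_2n\rceil,\qquad\rho=2C'\sqrt{\mu r},\qquad\lambda=C'\frac{\mu r}{np}.$$

**Lemma 5 (Proof in Appendix C.1).** For every $\Omega$, the function (2) satisfies Assumptions 1 and 3, with this $q$ and $\Gamma=2q\rho^2$.

**Lemma 6 (Proof in Appendix C.3).** There is an absolute constant $C$ with the following property. Let $M$ be $\mu$-incoherent, and suppose that
$$p\ge C\frac{\mu r\log^2n}{n},\qquad b\le\frac{np}{C\mu r}.\tag{3}$$
With probability at least $1-n^{-10}$ over $\Omega_0$, Assumption 2 holds with $\gamma=1/2$ and $\beta=\theta/10$ for all choices of the adversary.

**Theorem 7.** Let $C$ be a sufficiently large absolute constant. Suppose that $M$ is $\mu$-incoherent, (3) holds, and $k\ge C\mu r\log n$. Define $F$ by (1) and (2) with $\epsilon=1/448$. With probability at least $1-n^{-10}$, for all choices of the adversary and all $\eta>0$, every second-order stationary point of $F$ satisfies
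$$\|UV^\top-M\|_F\le20\,n^{5/2}\eta .$$
On the same event, $M$ is the unique minimizer of the convex function $\|X\|_*+\ell(y-\mathcal AX)$.

*Proof.* Lemmas 5 and 6 verify the assumptions of Theorem 4, and $\Gamma/\epsilon^2=O(\mu r\log n)$. Moreover, $|\mathcal G|\le2n+n^2\le2n^2$ and $\beta\ge1/(10\sqrt n)$. The last claim is the remark after Lemma 2. ∎

**Remark.** The parameter $\eta$ appears in none of the conditions on $p$, $b$ or $k$. Any accuracy can therefore be obtained from the same data at the same width. The objective uses $p$ and an upper bound on $\mu r$, and needs no information about the singular values of $M$.

**Remark.** A rate of order $\mu r\log n/n$ is necessary even without an adversary (Candès and Tao, 2010). The budget is optimal up to a constant. Indeed, let $M$ consist of $r$ diagonal rank-one sign blocks of side $n/(\mu r)$. A nonzero row has about $np/(\mu r)$ sampled entries in its block, and deleting them hides its sign.

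### 4.2 Matrix Sensing

Let $y=\mathcal AM$, and suppose that
$$(1-\delta)\|X\|_F^2\le\|\mathcal AX\|^2\le(1+\delta)\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le2r.\tag{4}$$
We use a single scale, with $\Pi=I$ and $L(R,t)=\rho^2\|R\|^2/(4t)$. Thus $\ell(R)=\rho\|R\|$.

**Theorem 8 (Proof in Appendix D).** Suppose that $\omega:=1/\sqrt2-\delta>0$. Let $\rho=4\sqrt r/\omega$, $\epsilon=\omega/1344$ and $k\ge\rho^2/\epsilon^2=O(r/\omega^4)$. Then every second-order stationary point of $F$ satisfies $\|UV^\top-M\|_F\le6\eta/\omega$.

**Remark.** Least squares at width $r$ can have bad second-order stationary points once $\delta\ge1/2$ (Zhang et al., 2019). Its isometry-based guarantees at larger widths require (4) at a rank that grows with the width (McRae and Zhang, 2026). Theorem 8 uses only rank $2r$, and its threshold is the sharp one for nuclear norm minimization (Cai and Zhang, 2014).

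## 5 Conclusion

A change of objective and a moderate increase in width remove the bad local minima of semi-random matrix completion, at a near-optimal sample size and even under adaptive corruptions. Our results concern the landscape. We have not optimized constants or bounded the running time of local search, and the curvature of $F$ grows as $\eta$ decreases. It remains open whether width $r$ suffices in the semi-random model.

## References

- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
- J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
- T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 2014.
- E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
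- E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- J. Chen and X. Li. Model-free nonconvex matrix completion. *JMLR*, 2019.
- Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.
- Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory*, 2013.
- Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.
- Y. Cherapanamjeri, K. Gupta and P. Jain. Nearly optimal robust matrix completion. *ICML*, 2017.
- R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.
- R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems. *ICML*, 2017.
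- R. Ge, J. Lee and T. Ma. Matrix completion has no spurious local minimum. *NeurIPS*, 2016.
- I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
- P. Huber. *Robust Statistics*. Wiley, 1981.
- J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*, 2024.
- S. Khanna, R. Motwani, M. Sudan and U. Vazirani. On syntactic versus computational views of approximability. *SIAM J. Comput.*, 1998.
- A. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.
- A. McRae and R. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
- S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
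- L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 1960.
- S. Oymak, K. Mohan, M. Fazel and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. *ISIT*, 2011.
- C. Poon and G. Peyré. Smooth bilevel programming for sparse regularization. *NeurIPS*, 2021.
- R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.
- G. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.*, 1992.
- H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
- X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NeurIPS*, 2016.
- R. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
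- R. Zhang, S. Sojoudi and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *JMLR*, 2019.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## Appendix A. Technical Lemmas

**Lemma 9.**

(i) (Powers and Størmer, 1970.) If $A,B\succeq0$, then $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$.

(ii) (Mirsky, 1960.) For matrices of equal size, $\|A-B\|_*\ge\sum_l|\sigma_l(A)-\sigma_l(B)|$, with singular values in decreasing order.

(iii) (Watson, 1992.) If $Z=POQ^\top$ with $O$ orthogonal, the right derivative of $\tau\mapsto\|Z-\tau E\|_*$ at zero is $-\langle Z,E\rangle+\|E_\perp\|_*$.

## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 2

Let $E=UV^\top-M$, $A=P^\top U$ and $B=Q^\top V$. Put $H=P^\top EQ=AB^\top-\Sigma$ and
$$\nu=\|U-PA\|_F^2+\|V-QB\|_F^2 .$$
Since $E_\perp=(U-PA)(V-QB)^\top$, we have $\|E_\perp\|_*\le\nu/2$. Also,
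$$\tfrac12\|W\|_F^2-\|M\|_*=\tfrac12\|A-B\|_F^2+\operatorname{tr}H+\tfrac12\nu .$$
Assumption 2 and $\operatorname{tr}H\ge-\|H\|_*$ give
$$\operatorname{gap}(W)\ge\tfrac12\|A-B\|_F^2+\gamma\|H\|_*+\tfrac\gamma2\nu+\beta\|E\|_F .\tag{5}$$

Let $K_\pm=(A\pm B)/2$, so that $K_+K_+^\top-\Sigma=\frac12(H+H^\top)+K_-K_-^\top$. Take a polar decomposition $K_+=(K_+K_+^\top)^{1/2}O$ with $OO^\top=I_r$. By Lemma 9(i),
$$\|K_+-\Sigma^{1/2}O\|_F^2\le\|H\|_*+\|K_-\|_F^2 .$$
The parallelogram identity then yields
$$\|W-W_\star O\|_F^2=2\|K_+-\Sigma^{1/2}O\|_F^2+2\|K_-\|_F^2+\nu\le2\|H\|_*+\|A-B\|_F^2+\nu .$$
Combining this with (5) and $\gamma\le1$ proves the lemma. ∎

### B.2 Proof of Lemma 3

At the given point, let $X=UV^\top$, $R=y-\mathcal AX$, $G=\mathcal A^*\nabla_RL$ and $c_g=1+\partial L/\partial t_g\le1$. Define
$$S=\begin{pmatrix}I&-G\\-G^\top&I\end{pmatrix},\qquad D=2\epsilon\Big(I+\sum_gc_g\Pi_g\Big).$$
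The first-order conditions are
$$SW_1=0,\qquad(S+D)W_2=0,\qquad c_gs_g=0.\tag{6}$$
The second-order condition in a direction $(\dot W,\dot s)$ is
$$\langle\dot W,S\dot W\rangle+\langle\dot W_2,D\dot W_2\rangle+2\sum_gc_g\dot s_g^2+\mathcal H[\dot R,\dot t]\ge0,\tag{7}$$
where
$$\dot R=-\mathcal A(\dot UV^\top+U\dot V^\top),\qquad\dot t_g=2s_g\dot s_g+2\epsilon\langle\Pi_gW_2,\dot W_2\rangle .$$

If $s_g\ne0$, then $c_g=0$. If $s_g=0$, varying only $s_g$ in (7) gives $c_g\ge0$. Thus $0\le c_g\le1$ for all $g$. Consequently, Assumption 3 applies and $2\epsilon I\preceq D\preceq4\epsilon I$.

**Part (i).** Let $w_1,\dots,w_k$ be the columns of $W_2$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$. Fix $x\in\mathbb R^{2n}$. Take $\dot W_1=0$, $\dot W_2=x\mathbf e_l^\top$ and $\dot s=0$, and call the resulting derivatives $\dot R^l$ and $\dot t^l$.

Since $\dot t^l_g=2\epsilon\langle\Pi_gw_l,\Pi_gx\rangle$ and $t_g\ge\epsilon\|\Pi_gW_2\|_F^2$, Assumption 3(i) gives
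$$\sum_l\mathcal H[0,\dot t^l]\le4q\epsilon^2\sum_g\frac{\|\Pi_gW_2\|_F^2\|\Pi_gx\|^2}{t_g}\le4q\epsilon\|x\|^2 .\tag{8}$$
Assumption 3(ii), with $Y=\sqrt\epsilon\,W_2$, gives $\sum_l\mathcal H[\dot R^l,0]\le\Gamma\|x\|^2/\epsilon$. Because $\mathcal H$ is positive semidefinite, $\mathcal H[\dot R,\dot t]\le2\mathcal H[\dot R,0]+2\mathcal H[0,\dot t]$. Averaging (7) over $l$ therefore gives
$$x^\top Sx\ge-\Big(4\epsilon+\frac{2\Gamma}{\epsilon k}+\frac{8q\epsilon}{k}\Big)\|x\|^2\ge-14\epsilon\|x\|^2 .$$

**Part (ii).** Let $x=W_1z$. Take $\dot W_1=-w_lz^\top$, $\dot W_2=x\mathbf e_l^\top$ and $\dot s=0$. Then $\dot WW^\top+W\dot W^\top=0$, so $\dot R=0$. The derivative of $t$ is again $\dot t^l$.

By (6), $Sx=0$ and $Sw_l=-Dw_l$. Hence (7) becomes
$$w_l^\top Dw_l\le x^\top Dx+\mathcal H[0,\dot t^l].$$
Summing over $l$ and using (8), we obtain
$$2\epsilon\|W_2\|_F^2\le4\epsilon(k+q)\|x\|^2\le8\epsilon k\|x\|^2 .$$

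**Part (iii).** Let $t'>0$ be arbitrary. Monotonicity gives $L(R_\star,t')\ge L(R_\star,t'+\eta\mathbf 1)$. Apply convexity between $(R,t)$ and $(R_\star,t'+\eta\mathbf 1)$, and use $c_g\ge0$ and $c_gs_g=0$:
$$L(R_\star,t')+\sum_gt'_g+\eta|\mathcal G|\ge L(R,t)+\sum_gt_g+\langle G,X-M\rangle-\epsilon\sum_gc_g\|\Pi_gW_2\|_F^2 .$$
The identity $\langle\nabla_WF,W\rangle=0$ reads
$$\langle G,X\rangle=\tfrac12\|W\|_F^2+\epsilon\|W_2\|_F^2+\epsilon\sum_gc_g\|\Pi_gW_2\|_F^2 .$$
So the right side of the preceding inequality equals $F(W,s)-\langle G,M\rangle$. Taking the infimum over $t'$ gives
$$F(W,s)\le\ell(R_\star)+\eta|\mathcal G|+\langle G,M\rangle .$$
Finally, $F(W,s)\ge\ell(R)+\frac12\|W\|_F^2$ and $\langle G,M\rangle=\|M\|_*-\frac12\langle W_\star,SW_\star\rangle$. ∎

## Appendix C. Proofs in Section 4.1

### C.1 Proof of Lemma 5

Write $z_e=R_e/d_e$ and $d_e=\sum_g\alpha_{eg}t_g$, where $\alpha_{eg}\ge0$. Differentiation gives
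$$-\frac{\partial L}{\partial t_g}=\rho\sum_e\alpha_{eg}z_e^q,\qquad\mathcal H[\dot R,\dot t]=\rho q\sum_ez_e^{q-2}\frac{(\dot R_e-z_e\dot d_e)^2}{d_e}.$$
As $q$ is even, Assumption 1 holds. By Cauchy–Schwarz, $\dot d_e^2/d_e\le\sum_g\alpha_{eg}\dot t_g^2/t_g$. Therefore
$$\mathcal H[0,\dot t]\le q\sum_g\Big(-\frac{\partial L}{\partial t_g}\Big)\frac{\dot t_g^2}{t_g},$$
which gives Assumption 3(i).

At a vertex $v$, the condition $\partial L/\partial t_v\ge-1$ says that $\sum_{e\ni v}z_e^q\le1$. There are at most $n$ terms, so Hölder's inequality gives $\sum_{e\ni v}z_e^{q-2}\le n^{2/q}\le2$. For $Y$ and $x$ as in Assumption 3(ii), and $e=(i,j)$,
$$\sum_l(x_iY_{jl}+Y_{il}x_j)^2\le(x_i^2+x_j^2)(t_i+t_j)\le\rho\,d_e(x_i^2+x_j^2).$$
The sum in Assumption 3(ii) is thus at most $q\rho^2\sum_ez_e^{q-2}(x_i^2+x_j^2)\le2q\rho^2\|x\|^2$. ∎

### C.2 Supporting Lemmas

Let $\Psi$ be the class of matrices of the form
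$$\psi_{ij}=\frac{\langle x_i,x_j\rangle+\langle a_i,Q_j/\theta\rangle+\langle P_i/\theta,a_j\rangle}{\sqrt{h_i\vee h_j}} .\tag{9}$$
Here the $h_v$ are positive integers with $\sum_vh_v\le4n$. The vectors $x_v$ have any common dimension and satisfy $\|x_v\|^2\le h_v$. The vectors $a_v\in\mathbb R^r$ satisfy $\|a_v\|\le h_v$. By incoherence, $|\psi_{ij}|\le3\sqrt{h_i\vee h_j}\le6\sqrt n$.

**Lemma 10.** For $0<\delta\le2\sqrt n$, there is a family $\mathcal N_\delta$ of matrices with $\log|\mathcal N_\delta|=O(n\log n/\delta^2)$ such that every $\psi\in\Psi$ is within $3\delta$, entrywise, of a member of $\mathcal N_\delta$.

*Proof.* We encode an approximation to $\psi$ by a short bit string. The decoder knows $P$, $Q$, $\theta$ and $\delta$.

Call $v$ *heavy* if $h_v>\delta^2$, and *light* otherwise. For heavy $v$, let $m_v=\lceil h_v/\delta^2\rceil$. These numbers sum to at most $8n/\delta^2$. Record the heavy vertices and their values $h_v$. We approximate each term in the numerator of (9) to within $\delta\sqrt{h_i\vee h_j}$.

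*The bilinear term.* If $i$ or $j$ is light, then $|\langle x_i,x_j\rangle|\le\delta\sqrt{h_i\vee h_j}$, and we use zero.

For heavy $v$, extend $x_v/\sqrt{h_v}$ to a unit vector $\hat x_v$ using a coordinate private to $v$. Draw one common sequence of independent standard Gaussian vectors. With $K=\lceil20\log n\rceil$, record the signs of the inner products of $\hat x_v$ with the first $Km_v$ of them.

For a heavy pair $(i,j)$, let $m_{ij}=\min(m_i,m_j)$. Let $f_{ij}$ be the fraction of disagreements among their first $Km_{ij}$ signs. Its mean is $\arccos\langle\hat x_i,\hat x_j\rangle/\pi$. By Hoeffding's inequality, it deviates from this mean by more than $1/(\pi\sqrt{m_{ij}})$ with probability at most $2e^{-2K/\pi^2}\le2n^{-4}$. Some draw therefore avoids this deviation for all pairs. For that draw,
$$\big|\sqrt{h_ih_j}\cos(\pi f_{ij})-\langle x_i,x_j\rangle\big|\le\sqrt{h_ih_j/m_{ij}}\le\delta\sqrt{h_i\vee h_j}.$$
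The decoder needs only the recorded signs, and not the Gaussian vectors.

*The linear terms.* If $i$ is light, then $|\langle a_i,Q_j/\theta\rangle|\le h_i\le\delta\sqrt{h_i}$, and we use zero.

If $i$ is heavy, put $\sigma=\delta\sqrt{h_i}$ and start from $\hat a=0$. While some $j$ has $|\langle a_i-\hat a,Q_j/\theta\rangle|>\sigma$, add $\pm\sigma Q_j/\theta$ to $\hat a$, with the sign of this inner product. Each step decreases $\|a_i-\hat a\|^2$ by at least $\sigma^2$. There are thus at most $h_i^2/\sigma^2\le m_i$ steps. Record their indices and signs. Treat each $a_j$ symmetrically.

If $i$ and $j$ are both light, the decoded entry is zero. Otherwise the decoder knows the denominator in (9). The total error is at most $3\delta$, and the record has $O(n\log n/\delta^2)$ bits. ∎

**Lemma 11.** There is an absolute constant $C_1$ such that, with probability at least $1-n^{-11}$, every $\psi\in\Psi$ satisfies
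$$p\|\psi\|_F^2\le C_1\Big(\sum_{e\in\Omega_0}\psi_e^2+n\log^2n\Big).$$

*Proof.* Consider the levels $\delta=2^l/\sqrt n\le2\sqrt n$, for integers $l\ge0$. There are at most $\log_2n+2$ of them.

For a fixed set $B$ of positions, $\mathbb E\exp(-|B\cap\Omega_0|)\le\exp(-p|B|/2)$. By Markov's inequality,
$$\Pr\big(p|B|>2|B\cap\Omega_0|+2u\big)\le\exp(-u).$$
Apply this with $u=\log|\mathcal N_\delta|+13\log n$ to every set $B=\{e:|\hat\psi_e|>4\delta\}$ with $\hat\psi\in\mathcal N_\delta$. The total failure probability over all levels is at most $n^{-11}$.

If $\hat\psi$ approximates $\psi$, then $\{|\psi_e|>7\delta\}\subseteq B\subseteq\{|\psi_e|>\delta\}$. Hence, for all $\psi$ and all levels,
$$p\,\delta^2\,\#\{e:|\psi_e|>7\delta\}\le2\delta^2\,\#\{e\in\Omega_0:|\psi_e|>\delta\}+O(n\log n).\tag{10}$$
For $|z|\le6\sqrt n$, we have
$$z^2\le\frac{49}{n}+196\sum_\delta\delta^2\mathbf 1[|z|>7\delta],\qquad\sum_\delta\delta^2\mathbf 1[|z|>\delta]\le\tfrac43z^2 .$$
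Summing (10) over the levels proves the lemma. ∎

From now on, assume (3) with $C$ large. In particular, $\theta\le1$. Let $\mathcal E$ be the event that the conclusion of Lemma 11 holds and that every row and column contains at most $2np$ positions of $\Omega_0$. By the Chernoff bound, $\Pr(\mathcal E)\ge1-n^{-10}$.

Define the norm
$$N(E)=\min\Big\{\|E_0\|_*+\theta\sum_i\|A_i\|+\theta\sum_j\|B_j\|\ :\ E=E_0+AQ^\top+PB^\top\Big\},$$
where $A_i$ and $B_j$ are the rows of $A,B\in\mathbb R^{n\times r}$. Its dual unit ball consists of the matrices $Z$ with $\|Z\|\le1$ for which all rows of $ZQ$ and $Z^\top P$ have norm at most $\theta$. We have
$$\theta\|E\|_F\le N(E)\le N(E_T)+\|E_\perp\|_*,\qquad\|P^\top EQ\|_*\le N(E_T).\tag{11}$$
The first two bounds follow from the triangle inequality. The last holds because $POQ^\top$ lies in the dual ball for every orthogonal $O$.

In an optimal decomposition of $E$, write $(E_0)_{ij}=\langle x_i,x_j\rangle$ with $\sum_v\|x_v\|^2=2\|E_0\|_*$. Put $a_i=\theta A_i$, $a_j=\theta B_j$ and $\phi_v=\|x_v\|^2+\|a_v\|$. Then $E_{ij}$ is the numerator in (9), and
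$$|E_{ij}|\le\phi_i+\phi_j,\qquad\sum_v\phi_v\le2N(E).\tag{12}$$
For nonnegative $\tau=(\tau_v)$, define
$$o_{ij}=(|E_{ij}|-\tau_i-\tau_j)_+,\qquad J(E,\tau)=\sqrt{\mu r}\sum_v\tau_v+\frac{\mu r}{np}\sum_{e\in\Omega_0}o_e .$$

**Lemma 12.** Let $C_2=640C_1+1$ and $C\ge1600C_1$. On $\mathcal E$, all $E$ and all $\tau\ge0$ satisfy
$$N(E_T)\le\tfrac1{10}N(E)+C_2J(E,\tau).$$

*Proof.* Assume $E\ne0$. By homogeneity, rescale $(E,\tau)$ so that
$$2N(E)+\sqrt{\mu r}\sum_v\tau_v=2n.$$
Set $h_v=\lfloor\phi_v+\sqrt{\mu r}\,\tau_v\rfloor+1$. By (12), $\sum_vh_v\le4n$. Thus $\psi_{ij}=E_{ij}/\sqrt{h_i\vee h_j}$ defines a member of $\Psi$.

Choose $Z$ in the dual ball with $N(E_T)=\langle Z,E_T\rangle=\langle Z_T,E\rangle$. Since $Z_T=ZQQ^\top+PP^\top Z(I-QQ^\top)$, each row of $Z_T$ has norm at most $2\theta$. By symmetry, so does each column. Cauchy–Schwarz gives
$$N(E_T)\le\Big(\sum_{i,j}(Z_T)_{ij}^2(h_i+h_j)\Big)^{1/2}\|\psi\|_F\le4\theta\sqrt n\,\|\psi\|_F\le\frac n{20}+80\theta^2\|\psi\|_F^2 .\tag{13}$$

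Next, $E_{ij}^2\le2(\tau_i+\tau_j)^2+2o_{ij}^2$. Both $\sqrt{\mu r}(\tau_i+\tau_j)$ and $o_{ij}$ are at most $2(h_i\vee h_j)$. Hence
$$\psi_{ij}^2\le\frac{4(\tau_i+\tau_j)}{\sqrt{\mu r}}+4o_{ij}.$$
The row and column counts in $\mathcal E$ now imply $\frac{\theta^2}{p}\sum_{e\in\Omega_0}\psi_e^2\le8J(E,\tau)$. By Lemma 11 and (3),
$$80\theta^2\|\psi\|_F^2\le640C_1J(E,\tau)+\frac{80C_1n}{C}\le640C_1J(E,\tau)+\frac n{20}.$$
Substitute this into (13), and use $n\le N(E)+J(E,\tau)$, which follows from the normalization. ∎

### C.3 Proof of Lemma 6

Fix $C'=3C_2$, and then take $C\ge100C'$ large enough for Appendix C.2. The parameters satisfy
$$\lambda\le\rho\le2n\lambda\le2^q\lambda,\qquad\lambda b\le\tfrac1{100}\le\tfrac\rho2 .$$
Work on $\mathcal E$, and fix any choices of the adversary and any $E$.

**Removing the effect of $E$ on $\Xi$.** The function $L$ is jointly convex, positively homogeneous, and even in $R$. Hence $\ell$ is even and subadditive. Letting $t_e\downarrow2\lambda|R_e|$ and $t_v\downarrow0$ shows that
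$$\ell(R)\le(2\lambda+2^{1-q}\rho)\sum_e|R_e|\le4\lambda\sum_e|R_e| .$$
The vector $R_\star$ is supported on $\Omega\cap\Xi$. Let $R^0$ equal $R_\star$ on that set and $-E$ on $\Omega\setminus\Xi$. By subadditivity,
$$\ell(R_\star-\mathcal AE)\ge\ell(R^0)-4\lambda\sum_{e\in\Xi}|E_e| .\tag{14}$$

**Separating the corrupted entries.** Fix $t>0$, and let $L_e$ be the term of $L(R^0,t)$ indexed by $e$. To bound $\ell(R_\star)$, assign the scale $\lambda d_e$ to each $e\in\Omega\cap\Xi$ and let all other scales tend to zero. Each vertex meets at most $b$ positions of $\Xi$, so
$$\ell(R_\star)\le\sum_{e\in\Omega\cap\Xi}(L_e+t_e)+\frac{\lambda b}{\rho}\sum_vt_v .$$
With $\tau_v=t_v/\rho$, it follows that
$$L(R^0,t)+\sum_gt_g-\ell(R_\star)\ge\sum_{e\in\Omega\setminus\Xi}(L_e+t_e)+\frac\rho2\sum_v\tau_v .\tag{15}$$

**Using the clean entries.** Young's inequality gives $|z|\le1+z^q/(q-1)$ for all real $z$. Apply it to $z=E_e/d_e$ for $e=(i,j)\in\Omega\setminus\Xi$:
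$$\lambda|E_e|\le\lambda d_e+\frac\lambda\rho L_e\le\lambda(\tau_i+\tau_j)+t_e+L_e .$$
Thus $L_e+t_e\ge\lambda o_e$. Since $\Omega\setminus\Xi\supseteq\Omega_0\setminus\Xi$, the right side of (15) is at least
$$C'J(E,\tau)-\lambda\sum_{e\in\Xi}|E_e| .$$

By Lemma 12, $C'J(E,\tau)\ge3N(E_T)-\frac3{10}N(E)$. By (12), $\sum_{e\in\Xi}|E_e|\le2bN(E)$. Take the infimum over $t$ in (15), and then use (14) and (11):
$$
\begin{aligned}
\ell(R_\star-\mathcal AE)-\ell(R_\star)&\ge3N(E_T)-\big(\tfrac3{10}+10\lambda b\big)N(E)\\
&\ge3N(E_T)-\tfrac12N(E)+\tfrac1{10}N(E)\\
&\ge\tfrac52\|P^\top EQ\|_*-\tfrac12\|E_\perp\|_*+\tfrac\theta{10}\|E\|_F .
\end{aligned}
$$
This implies Assumption 2 with $\gamma=1/2$ and $\beta=\theta/10$. ∎

## Appendix D. Proofs in Section 4.2

We prove Theorem 8 by checking the assumptions of Theorem 4.

**Curvature.** Assumption 1 is immediate. If $\partial L/\partial t\ge-1$, then $\partial^2L/\partial t^2\le2/t$, so we may take $q=2$. Also, $\mathcal H[\dot R,0]=\rho^2\|\dot R\|^2/(2t)$, and (4) gives
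$$\|\mathcal A(x'v_l^\top+u_lx''^\top)\|^2\le2\|x\|^2(\|u_l\|^2+\|v_l\|^2).$$
Hence Assumption 3 holds with $\Gamma=\rho^2$.

**A null-space inequality.** This step adapts the argument of Cai and Zhang (2014). Write $E=E_1+E_2$, where $E_1$ consists of the $r$ leading singular components of $E$. We claim that
$$\|E_1\|_*\le\frac{\|E_2\|_*}{1+\omega}+\frac{2\sqrt r}{\omega}\|\mathcal AE\| .\tag{16}$$

We may assume $\|E_2\|_*<(1+\omega)\|E_1\|_*$, as (16) is otherwise trivial. Let $\alpha=(1+\omega)\|E_1\|_*/r$. The singular values of $E_2$ lie in $[0,\alpha]$ and sum to at most $r\alpha$.

The polytope $\{z\in[0,1]^{n-r}:\sum_lz_l\le r\}$ has integral vertices. So $E_2=\mathbb EZ$ for a random matrix $Z$ of rank at most $r$, orthogonal to $E_1$, with
$$\|Z\|_F^2\le r\alpha^2\le(1+\omega)^2\|E_1\|_F^2 .$$
The matrices $Y_\pm=E_1\pm(E_1+Z)/\sqrt2$ have rank at most $2r$. By (4),
$$
\begin{aligned}
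2\sqrt2\,\langle\mathcal AE_1,\mathcal AE\rangle&=\mathbb E\big[\|\mathcal AY_+\|^2-\|\mathcal AY_-\|^2\big]\\
&\ge(\delta+4\omega)\|E_1\|_F^2-\delta\,\mathbb E\|Z\|_F^2\ \ge\ 2\omega\|E_1\|_F^2,
\end{aligned}
$$
where the last step uses $\delta(2+\omega)\le2$. The left side is at most $4\|E_1\|_F\|\mathcal AE\|$. Thus $\|E_1\|_F\le2\|\mathcal AE\|/\omega$, which proves (16).

**Assumption 2.** Let $H=P^\top EQ$, and choose an orthogonal $O$ with $\langle O,H\rangle=\|H\|_*$. As in Oymak et al. (2011), Lemma 9(ii) gives, for $\tau\ge0$,
$$\|POQ^\top-\tau E\|_*\ge r-\tau\|E_1\|_*+\tau\|E_2\|_* .$$
By Lemma 9(iii), it follows that $\|H\|_*-\|E_\perp\|_*\le\|E_1\|_*-\|E_2\|_*$.

Set $\gamma=\beta=\omega/6$. Since $\|H\|_*+\|E_\perp\|_*\le\|E\|_*$ and $\|E\|_F\le\|E\|_*$,
$$(1+\gamma)\|H\|_*-(1-\gamma)\|E_\perp\|_*+\beta\|E\|_F\le\big(1+\tfrac\omega3\big)\|E_1\|_*-\big(1-\tfrac\omega3\big)\|E_2\|_* .$$
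By (16) and $1+\omega/3\le(1+\omega)(1-\omega/3)$, the right side is at most $\rho\|\mathcal AE\|$. As $R_\star=0$, this is Assumption 2.

Finally, $\epsilon=\gamma/224$, $k\ge\Gamma/\epsilon^2\ge2r\ge q$ and $|\mathcal G|=1$. Theorem 4 gives $\|UV^\top-M\|_F\le6\eta/\omega$. ∎
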